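# Long-Horizon Minimax Regret of UAV Data Collection from PoIs with Finite Buffers and Logs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning with Unmanned Aerial Vehicles (UAVs), Points of Interest (PoIs) keep producing data while no UAV is present. We ask how much utility a fleet must lose when this production is an arbitrary sequence, fixed in advance, with utility in $[0,1]$ per PoI and round. In each of $R$ rounds the fleet visits $M_0$ of $M$ PoIs. A visit empties a buffer holding the last $J$ rounds of data and reads the time-stamped utilities of the last $W\ge J$ rounds. The benchmark is the best set of $K=M_0J\le M/2$ PoIs, and routing and training constraints are not modeled. Once $R$ exceeds a polynomial in $M$, we show that the minimax regret is**

$$\Theta\Big(K\sqrt{R\ln(M/K)}+\sqrt{KMR\,J/W}\Big).$$

**For $W=J$ the fleet sees only the data it collects, and the rate is $\sqrt{KMR}$. This is a factor $\sqrt J$ below a lower bound that holds when only the total in a buffer is bounded. The proof shows that correlation inside a buffer, which slows learning, can be turned into enough extra reward to pay for the slowdown.**

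***Index Terms*—Unmanned Aerial Vehicles, Data Collection, Adversarial Semi-Bandits, Recovering Rewards, Minimax Regret**

## I. INTRODUCTION

The OFL-UD² framework [1] separates the data of a Federated Learning (FL) task from its trainers. PoIs generate the data, and UAVs visit $M_0$ of them per round. The utility of a visit is the collected volume times its label entropy. Because storage is finite, it grows for at most $J$ rounds between visits. In [1], the mean reward is a fixed function of the time since the last visit, drawn from a Gaussian process.

Consider instead roadside cameras whose output follows accidents, weather and public events. No fixed curve describes such a source. A camera can also keep one number per round long after the images are overwritten. This suggests a question: *what is the price of not knowing an arbitrary production sequence, and how does it depend on how much a PoI remembers?*

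Two obstacles arise. First, a visit returns many consecutive rounds of one PoI. If these rounds are correlated, they may be worth only one sample. Second, a full buffer contains exactly $J$ consecutive rounds, so the fleet cannot choose data round by round.

A fleet can keep $K=M_0J$ PoIs fully served. It is therefore natural to treat $J$ rounds as one step of a $K$-play semi-bandit with rewards in $[0,J]$. The optimal semi-bandit rate [2], [3] then has order $\sqrt{JKMR}$. In related models with delayed or composite feedback, square-root penalties of this kind are unavoidable [4], [5].

We remove this penalty with a scheduler called Survey-and-Wager (SAW). Our results assume production that is fixed in advance, per-round utilities in $[0,1]$, time-stamped feedback, and $K\le M/2$. The contributions are:

- We prove that the squared sum of any long bounded sequence is at most a constant times its length, plus the profit of fixed linear bets on future windows of length $J$ (Theorem 1).
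- For every $W\ge J$, we show that SAW has regret $O(K\sqrt{R\ln(M/K)}+\sqrt{KMRJ/W})$, plus a term polynomial in $M$ and logarithmic in $R$ (Theorem 2).
- We match both leading terms from below for $R\ge M$. We also show that the lower bound grows by a factor $\sqrt J$ if only buffer totals are bounded and $R$ is a multiple of $J$ that is at least $MJ$ (Theorem 3).

## II. RELATED WORKS

We compare with three lines of work.

**Recovering rewards:** Kleinberg and Immorlica [6], Pike-Burke and Grünewälder [7], and Simchi-Levi et al. [8] study rewards that depend on the time since the last play. As in [1], each arm has a fixed recovery curve. Here recovery results from the accumulation of an arbitrary sequence.

**Adversarial feedback models:** With $K$ plays per round and immediate feedback, the minimax regret has order $\sqrt{KMR}$ under semi-bandit feedback [2], [3] and $K\sqrt{R\ln(M/K)}$ under full information [9]. Side observations [10] and limited advice [11] interpolate between bandit and full feedback by revealing *other* arms in the *current* round. A log reveals the *same* arm in *past* rounds. Delayed bandit models [4], [12] report the outcome of a play late, and do not report rounds in which the arm was not played. We know of no published minimax rate for the present model.

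**Techniques:** The closest idea is due to Bubeck et al. [13], who bias a bandit algorithm toward its last arm so that the resulting gain cancels a variance term. Our wagers follow this principle. The new difficulty is that they can only be placed on windows of length $J$. We also use hybrid regularizers [14], [15], a learning rate that balances stability against penalty [16], systematic sampling [17], and the standard change-of-measure lower bound [18].

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. System Overview

PoI $m\in\{1,\dots,M\}$ produces data of utility $u_m(r)$ in round $r\in\{1,\dots,R\}$. In the terms of [1], this is the newly produced volume times the entropy of the PoI, suitably scaled. Set $u_m(r)=0$ for all other $r$. Each round has three steps.

**Step 1: Selection.** The scheduler chooses at most $M_0$ PoIs, using its earlier observations and private randomness.

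**Step 2: Collection.** A buffer keeps the last $J$ rounds of data ($J$ is the cap $J_0$ of [1]). A visit collects whatever part of it has not been collected before. If PoI $m$ was not visited in the preceding $J-1$ rounds, the visit earns

$$F_m(r)=\sum_{s=r-J+1}^{r}u_m(s).$$

**Step 3: Reading the log.** The visit reveals $u_m(s)$ for $r-W<s\le r$, where $W\ge J$. When $W=J$, the scheduler learns only the time-stamped utilities of data it has collected.

### B. Problem Formulation

**Assumption 1. (Bounded exogenous production).** The values $u_m(r)\in[0,1]$ are fixed before round 1. The parameters $M,M_0,J,W,R$ are known, and $K:=M_0J\le M/2$.

Visiting a set of $K$ PoIs in rotation collects all of their production except at most $KJ$. When production is constant in time, the best rotation is optimal among all schedules up to this amount. It is our benchmark.

**Definition 1. (Regret)** The regret of a scheduler is

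$$\mathrm{Reg}=\max_{|S|=K}\sum_{m\in S}\sum_{r=1}^R u_m(r)-\mathbb E[\text{collected utility}].$$

Our problem is

$$\textbf{P1:}\quad \inf_{\text{scheduler}}\ \sup_{u}\ \mathrm{Reg}.$$

P1 concerns the utility objective of [1], without its energy and convergence constraints. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

## IV. PREDICTABILITY AND ANALYSIS

Let $z$ be the difference between the production of two PoIs. The learning cost over a period will be proportional to $(\sum_s z_s)^2$, which can be as large as the squared length of the period. We now show that all but a linear part of this cost can be earned back.

**Definition 2. (Wager)** For $z\in\mathbb R^L$, a *wager* is a quadratic form

$$\mathcal W_\alpha(z)=\sum_{1\le s\le d\le L-J}\alpha_{sd}\,z_s\,(z_{d+1}+\dots+z_{d+J}).$$

Its *mass* is $\|\alpha\|=\sum_{s,d}|\alpha_{sd}|$.

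Each term uses a value known at time $d$ to bet on the next full buffer.

**Theorem 1.** *Let $L=NJ$ with an integer $N\ge J^4$. There is a wager, depending only on $L$ and $J$ and of mass at most $CL^2$, such that*

$$\Big(\sum_{s=1}^L z_s\Big)^2\le CL+\mathcal W_\alpha(z)\qquad\text{for all }z\in[-1,1]^L.$$

For $J=1$, this follows by expanding the square. For larger $J$, betting on whole aligned blocks leaves the sum of the squared block totals, which can reach $LJ$. Theorem 1 removes this factor $J$. The obstacle is that a zero-sum pattern of period $J$ vanishes on every window, so no wager detects it. Appendix A constructs $\alpha$ by comparing each block with averages of the $J^2$ blocks before and after it.

## V. ALGORITHM DESIGN

### A. Problem Transformation

*Frames.* Frame $t$ consists of rounds $(t-1)J+1,\dots,tJ$. In each frame, SAW chooses a set $S_t$ of $K$ PoIs and labels them $1,\dots,K$. A PoI that stays in the set keeps its label, and newcomers take the freed labels in index order.

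A uniform shift $\vartheta\in\{0,\dots,J-1\}$ is drawn once. Label $l$ is visited in the round $r$ of the frame with $r\equiv l+\vartheta \pmod J$. Each round then has $M_0$ visits. Visits to one PoI are at least $J$ rounds apart, so each earns $F_m(r)$. Define

$$g_{t,m}=\frac1J\sum_{r\in\text{frame }t}F_m(r)\in[0,J],\qquad\text{so that}\qquad \sum_t g_{t,m}=\sum_r u_m(r).$$

The value $g_{t,m}$ depends only on frames $t-1$ and $t$. The sets $S_t$ will depend on the data only through $g$, so they and their labels are independent of $\vartheta$. The scheduled visits of frame $t$ therefore earn $\mathbb E\sum_{m\in S_t}g_{t,m}$ in expectation.

*Epochs.* Call the log *long* if $W\ge3J$, and put $k=\min\{\lfloor W/J\rfloor-2,\lceil M/K\rceil\}$. Otherwise call it *short*, and put $k=1$. Set

$$D=k+2,\qquad n=J^4+8D^2J,\qquad \Lambda=nJ.$$

Let $\sigma_0=0$, and let $\sigma_1,\sigma_2,\dots$ be independent and uniform on $\{0,2D\}$. Epoch $e$ consists of the frames $(e-1)n+\sigma_{e-1}<t\le en+\sigma_e$. We run $E=\lceil(R+J)/\Lambda\rceil+1$ epochs, treating rounds after $R$ as virtual.

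Frames near the ends of an epoch may not be fully observed, so we reweight them. Let *zone* $e$ be the frames $en-D<t\le en+3D$. Put

- $\omega_t=0$ on the first $D$ and last $D$ frames of each epoch;
- $\omega_t=2$ on the other frames of the zones;
- $\omega_t=1$ elsewhere.

In zone $e$, the weight $\omega_t$ depends only on $\sigma_e$ and has mean one. Define

$$G_e=\sum_{t\in\text{epoch }e}\omega_tg_t.$$

The *core* of epoch $e$ consists of frames $(e-1)n+2D+2,\dots,en-1$. It has at least $J^4$ frames and contains neither the first nor the last frame of the epoch. Let $Z_{e,m}$ be the total production of PoI $m$ in the core. Only $O(D)$ frames contribute differently to $G_e$ and $Z_e$, so

$$\|G_e-Z_e\|_\infty\le CDJ\le C\sqrt\Lambda,\qquad \|G_e\|_\infty\le C\Lambda. \tag{1}$$

### B. Selection Probabilities

Let $\mathcal X=\{x\in(0,1)^M:\sum_i x_i=K\}$. For $x\in\mathcal X$, write $v_i=\min\{x_i,1-x_i\}$ and $V=\sum_i v_i\le K$. Define

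$$\Phi(x)=\sum_i\big(\sqrt{x_i}+\sqrt{1-x_i}-1\big)\in\big[0,\sqrt{MV}\big],$$

$$\psi_b(x)=-A\sum_i\ln\big(x_i(1-x_i)\big)+a\sum_i x_i\ln x_i-b\,\Phi(x).$$

Here $a=\sqrt{R/\ln(M/K)}$ and $A=C_0MJ\Lambda^2$, for a large absolute constant $C_0$. Given estimates $\hat G_1,\dots,\hat G_{e-1}$, epoch $e$ uses

$$x_e=\arg\min_{x\in\mathcal X}\Psi_e(x),\qquad \Psi_e(x)=\psi_{b_e}(x)-\Big\langle x,\sum_{e'<e}\hat G_{e'}\Big\rangle. \tag{2}$$

An epoch is *rough* if the log is short and $V(x_e)<3$. We set $b_e=\sqrt{R/k+J\Lambda N_e}$, where $N_e$ counts the earlier rough epochs.

Within an epoch we drop the index $e$. Let $1/h_i$ be the $i$-th diagonal entry of $\nabla^2\psi_{b_e}(x)$. Then

$$h_i\le\min\{v_i^2/A,\ x_i/a,\ 4v_i^{3/2}/b_e\}. \tag{3}$$

Lemma 1 in Appendix B gives a probability vector $\pi$ with $\pi_j\le\min\{x_j,2v_j/V\}$. Put

$$w_i=h_i\Big(1+\frac1{kx_i}\Big),\qquad \Omega=\sum_iw_i,\qquad Q(G)=\sum_{i,j}w_i\pi_j(G_i-G_j)^2.$$

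By (3),

$$w_i\le \frac{2v_i}{A},\qquad \Omega\le \frac Ka+\frac{4\sqrt{KM}}{kb_1}. \tag{4}$$

We draw a $K$-set with prescribed marginals $y\in[0,1]^M$ by systematic sampling [17]. Lay half-open intervals of lengths $y_i$ along $[0,K)$, and select those hit by $U+\mathbb Z$, where $U$ is uniform on $[0,1)$.

### C. Surveys and Wagers

A *survey epoch* outputs a vector $Y$. There are three cases.

**Case 1: long log.** Draw a reference PoI $I\sim\pi$ and a set $S^0\ni I$ with marginals $x$, as in Lemma 1. Independently draw $S^1,\dots,S^k$ with marginals $x$. Cycle through these $k+1$ sets, one per frame, and output

$$Y_i=\frac{\#\{l\ge1:i\in S^l\}}{kx_i}\,(G_i-G_I).$$

**Case 2: short log and $V\ge3$.** For each $j$, define

$$y^j_j=1,\qquad y^j_i=x_i-\frac{(1-x_j)v_i}{V-v_j}\quad(i\ne j),\qquad \bar y=\sum_j\pi_jy^j.$$

With probability $1/2$, draw $I\sim\pi$, hold a set $S$ with marginals $y^I$ for the whole epoch, and output

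$$Y_i=2\cdot\mathbf 1\{i\in S\}\,(G_i-G_I)/y^I_i.$$

Otherwise, hold a set with marginals $2x-\bar y$ and output $Y=0$.

**Case 3: rough epoch.** Draw a set with marginals $x$. At every later frame, redraw it independently with probability $1/2$. Call frame $t$ *steady* if there is no redraw at $t$ or $t+1$. Output

$$Y_i=\sum_t\omega_t\chi_{t,i}\,g_{t,i},\qquad \chi_{t,i}=4\cdot\mathbf 1\{t\text{ steady},\ i\in S_t\}/x_i.$$

Case 3 is needed because there may be room for only one undecided PoI, leaving none for a simultaneous reference. Its estimate is noisier, and the increase in $b_e$ compensates for this.

A *wager epoch* uses the coefficients $\alpha$ of Theorem 1, indexed by the rounds of the core. For an absolute constant $\beta$ fixed in Appendix B, put

$$\rho_{ij}=\frac{v_i+v_j}{2MV},\qquad p_{ij}=\frac{2\beta J\|\alpha\|\,(w_i\pi_j+w_j\pi_i)}{\rho_{ij}}.$$

The epoch proceeds as follows.

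1. Draw an ordered pair $(i,j)\sim\rho$. Draw a set $S$ with marginals $x$, placing the intervals of $i$ and $j$ next to each other, and hold it for the epoch.
2. If $i\in S$ and $j\notin S$, activate the wager with probability $p_{ij}/\min\{x_i,1-x_j\}$.
3. If it is active, draw $(s,d)$ with probability $|\alpha_{sd}|/\|\alpha\|$.
4. If $i$ is visited in round $d$, redirect its visit in round $d+J$ to $j$ with probability $(1-\operatorname{sgn}(\alpha_{sd})u_i(s))/2$.

The redirection changes neither the sets $S_t$ nor their labels.

### D. Framework Design and Analysis

**Algorithm 1: SAW**

1. Draw $\vartheta$ and $\sigma_1,\dots,\sigma_E$.
2. For $e=1,\dots,E$:
   - Compute $x_e$ from (2) and toss a fair coin.
   - On heads, run a survey epoch and set $\hat G_e=2Y$.
   - On tails, run a wager epoch and set $\hat G_e=0$.

Surveys incur a learning cost of order $Q(G_e)$. By Theorem 1, wagers earn this cost back, except for a remainder of order $\Omega\Lambda$.

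**Theorem 2.** *Under Assumption 1, for every $W\ge J$, SAW satisfies*

$$\mathrm{Reg}\le C\Big(K\sqrt{R\ln(M/K)}+\sqrt{KMRJ/W}+H\ln(MR)\Big),$$

*where $H=M^2J\big(J^5+\min\{W,M\}^2\big)^2$.*

## VI. EVALUATION OF OPTIMALITY

We evaluate SAW against a lower bound that holds for every scheduler.

**Theorem 3.** *Let $K\le M/2$, $W\ge J$, and $\mathcal R=K\sqrt{R\ln(M/K)}+\sqrt{KMRJ/W}$.*

*(a) If $R\ge M$, every scheduler has $\mathrm{Reg}\ge c\,\mathcal R$ on some instance satisfying Assumption 1.*

*(b) Suppose instead that only $u_m(r)\ge0$ and $F_m(r)\le J$ are required, and that $R/J$ is an integer at least $M$. Then every scheduler has $\mathrm{Reg}\ge c\sqrt J\,\mathcal R$ on some instance.*

Theorems 2 and 3(a) show that the value of P1 is $\Theta(\mathcal R)$ whenever $R\ge H^2\ln^2(MR)$. Since $J\le M$, a horizon polynomial in $M$ suffices. Three consequences hold in this range.

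**Effect of the buffer:** For $W=J$, the regret is $\Theta(\sqrt{KMR})$. This is the rate of a learner that chooses $K$ PoIs afresh in every round and sees their current values immediately. SAW attains it with only $K/J$ visits per round.

**Effect of the log:** The regret falls as $W^{-1/2}$ until $W$ has order $M/(M_0\ln(M/K))$. Beyond that point it has the full-information order.

**Effect of bursts:** By Theorem 3(b), no guarantee that uses only the range $[0,J]$ of a visit's reward can reach our rate as $J$ grows.

## VII. CONCLUSION

We determined, up to constants, the long-horizon minimax regret of collecting bounded exogenous production from PoIs with finite buffers and logs. The additive term in Theorem 2 is large, and we do not claim that it is tight. The optimal regret at short horizons remains open. So does the case where a visit reports only its total, without time stamps.

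## APPENDIX

### A. Proof of Theorem 1

Write $P\equiv P'$ if $P-P'$ is a wager with coefficients independent of $z$. All $O(\cdot)$ remainders are uniform over $z\in[-1,1]^L$.

Let $z^p\in\mathbb R^J$ be the $p$-th block of $z$, with $z^p=0$ for $p\notin\{1,\dots,N\}$. For a $J\times J$ matrix $X$ and $l\ge0$, define

$$\Gamma_l(X)=\sum_p(z^p)^\top Xz^{p+l},\qquad |X|=\sum_{i,j}|X_{ij}|.$$

Let $T$ be the matrix with ones strictly above the diagonal and zeros elsewhere. Then $T+T^\top+\mathrm{Id}=\mathbf 1\mathbf 1^\top$. Also $|\Gamma_l(\mathrm{Id})|\le L$. We use two facts.

**(F1)** For $l\ge1$, $\Gamma_l(\mathbf 1\mathbf 1^\top)$ is a wager of mass at most $L$. Each of its terms multiplies an entry by a later block total.

**(F2)** If $l\ge1$, or if $l=0$ and $X=T$, then $\Gamma_{l+1}(X)\equiv\Gamma_l(X)+O(|X|)$, using mass at most $2N|X|$.

To prove (F2), take $s<r\le L-J$. The difference $z_{r+J}-z_r$ is the window sum after $r$ minus the window sum after $r-1$. Hence $z_s(z_{r+J}-z_r)$ is a wager of mass 2. Now

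$$\Gamma_{l+1}(X)-\Gamma_l(X)=\sum_{p=1}^{N-l-1}(z^p)^\top X(z^{p+l+1}-z^{p+l})-(z^{N-l})^\top Xz^N.$$

The sum consists of such wagers, and the last term is at most $|X|$ in absolute value. This proves (F2).

By (F1), using mass $O(NL)$,

$$\Big(\sum_sz_s\Big)^2\equiv\Gamma_0(\mathbf 1\mathbf 1^\top)=2\Gamma_0(T)+O(L). \tag{5}$$

Put $q=J^2$ and $y^p=\frac1q\sum_{l=1}^q(z^{p+l}-z^{p-l})$ for $p\in\mathbb Z$. Then

$$\sum_p(z^p)^\top Ty^p=\frac1q\sum_{l=1}^q\big(\Gamma_l(T)-\Gamma_l(T^\top)\big)=\frac1q\sum_{l=1}^q\big(2\Gamma_l(T)+\Gamma_l(\mathrm{Id})-\Gamma_l(\mathbf 1\mathbf 1^\top)\big).$$

Apply (F1), and apply (F2) at most $q$ times to each $\Gamma_l(T)$. Using mass $O(NqJ^2)$, this gives

$$\sum_p(z^p)^\top Ty^p\equiv2\Gamma_0(T)+O(L+qJ^2). \tag{6}$$

The operator norm of $T$ is at most $J$, so

$$\sum_p(z^p)^\top Ty^p\le L+J^2\sum_p\|y^p\|_2^2. \tag{7}$$

Let $(\gamma_l)$ be the autocorrelation of the sequence $\operatorname{sgn}(l)/q$, $|l|\le q$. It is supported on $|l|\le2q$ and satisfies

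$$\gamma_0=2/q,\qquad \sum_l\gamma_l=0,\qquad \sum_l|\gamma_l|\le4.$$

By (F2), $\Gamma_l(\mathrm{Id})\equiv\Gamma_1(\mathrm{Id})+O(qJ)$ for $1\le l\le2q$. Therefore, using mass $O(NqJ)$,

$$\sum_p\|y^p\|_2^2=\sum_l\gamma_l\Gamma_{|l|}(\mathrm{Id})\equiv\gamma_0\big(\Gamma_0(\mathrm{Id})-\Gamma_1(\mathrm{Id})\big)+O(qJ)=O(L/q+qJ). \tag{8}$$

Combining (5)–(8) bounds $(\sum_s z_s)^2$ by a wager plus $O(L+J^5)$. The total mass is $O(NL+NqJ^3)$. Since $L\ge J^5$, these quantities are $O(L)$ and $O(L^2)$, respectively. ∎

### B. Proof of Theorem 2

We first prove four lemmas. In Lemmas 2 and 3, expectations are conditional on $\sigma_1,\dots,\sigma_e$ and on the earlier sets and estimates. They are not conditional on $\vartheta$.

**Lemma 1. (Reference PoI)** *For each $x\in\mathcal X$, there is a probability vector $\pi$ with $\pi_j\le\min\{x_j,2v_j/V\}$. There is also a random $K$-set $S^0$ with marginals $x$ and a random element $I\in S^0$ with law $\pi$.*

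*Proof.* For the first claim, it suffices to show $\sum_j\min\{x_j,2v_j/V\}\ge1$ and then normalize. Suppose this fails. Let

$$B=\{j:x_j\le2v_j/V\},\qquad \xi=\sum_{j\in B}x_j,\qquad \zeta=\sum_{j\notin B}v_j.$$

Then $\xi<1$ and $\zeta<V/2$. Hence $\xi\ge V-\zeta>V/2>\zeta$, and so $V<2$. For $j\notin B$, it follows that $x_j>v_j$, that is, $v_j=1-x_j$. Thus $\xi-\zeta=K-|B^c|$ is an integer in $(0,1)$, a contradiction.

For the second claim, $(\pi,x-\pi)$ lies in

$$\Big\{(p,p')\ge0:\ \sum_j p_j=1,\ \sum_j p'_j=K-1,\ p_j+p'_j\le1\Big\}.$$

This is a bipartite $b$-matching polytope, so its vertices are integral. Decomposing the point into vertices gives $(I,S^0)$. ∎

**Lemma 2. (Surveys)** *In a survey epoch, every $S_t$ has marginals $x$, and $Y$ can be computed from the observations. Let $Y'=Y$ in Cases 1 and 2, and $Y'=Y-\langle\pi,G\rangle\mathbf 1$ in Case 3. Then $\mathbb EY'=G-\langle\pi,G\rangle\mathbf 1$, $|Y'_i|\le C\Lambda/x_i$, and*

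$$\mathbb E\sum_ih_iY_i'^2\le4Q(G)+\mathbf 1\{\text{rough}\}\,CJ\Lambda\sqrt M/b_e.$$

*Proof.* *Case 1.* Each selected PoI is visited at least once in any $k+1$ consecutive frames. Consecutive visits are fewer than $(k+2)J\le W$ rounds apart, so all production between its first and last visit is observed. This includes frames $t-1$ and $t$ whenever $\omega_t\ne0$.

The first factor in $Y_i$ is independent of $I$. It has mean one, second moment at most $1+1/(kx_i)$, and maximum $1/x_i$. The claims follow from (1) and the definition of $Q$.

*Case 2.* Each $y^j$ sums to $K$, and $x_i-v_i/2\le y_i^j\le x_i$ for $i\ne j$. Since $\pi_i\le2v_i/3$, we have $|\bar y_i-x_i|\le v_i$. Thus $2x-\bar y$ is a valid marginal vector, and the overall marginals are $x$.

The held set contains $I$ and is observed throughout. The estimate has the stated mean. Since $y^I_i\ge x_i/2$, it satisfies the stated maximum bound and

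$$\mathbb EY_i^2\le4\,\mathbb E(G_i-G_I)^2/x_i.$$

*Case 3.* If $t$ is steady, each PoI in $S_t$ is visited in frames $t-1,t,t+1$, exactly $J$ rounds apart. These visits reveal $g_{t,i}$. Also $\mathbb E\chi_{t,i}=1$.

For $|t-t'|\ge2$, the two steadiness events are independent. Given the redraw times, $S_t$ and $S_{t'}$ are independent unless no redraw separates them, which has probability $2^{-|t-t'|}$. Hence

$$\operatorname{Cov}(\chi_{t,i},\chi_{t',i})\le16\cdot2^{-|t-t'|}/x_i.$$

This also holds for $|t-t'|\le1$, because $\mathbb E\chi_{t,i}^2=4/x_i$. The coefficients $\omega_tg_{t,i}$ lie in $[0,2J]$. Therefore $|Y'_i|\le C\Lambda/x_i$ and $\operatorname{Var}Y_i\le CJ\Lambda/x_i$.

Finally, Jensen's inequality gives $\sum_ih_i(G_i-\langle\pi,G\rangle)^2\le Q(G)$. By (3) and $V<3$, we have $\sum_ih_i/x_i\le4\sqrt{3M}/b_e$. The second-moment bound follows. ∎

**Lemma 3. (Wagers)** *If $A\ge32\beta JM\|\alpha\|$, a wager epoch is well defined. Its redirection changes the expected reward by at least $\beta Q(Z)-C\beta\Omega\Lambda$.*

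*Proof.* By (4) and Lemma 1, $w_i\pi_j+w_j\pi_i\le8v_iv_j/(AV)$. Hence $p_{ij}\le\min\{v_i,v_j\}$.

For $i\ne j$, adjacent intervals give $\Pr(i\in S,j\notin S)=\min\{x_i,1-x_j\}$. So the activation probability is valid, and the pair $(i,j)$ is drawn and activated with probability $\rho_{ij}p_{ij}$. This quantity is symmetric in $i$ and $j$.

The shift $\vartheta$ is independent of these draws, so $i$ is visited in round $d$ with probability $1/J$. In that event, $u_i(s)$ has been observed by round $d$.

The redirected visit lies in the core, and $j$ has no scheduled visit in that frame or either adjacent frame. It therefore earns $F_j(d+J)$ in place of $F_i(d+J)$, and no other visit changes its reward. The expected change is

$$\sum_{i,j}\frac{\rho_{ij}p_{ij}}{2J\|\alpha\|}\sum_{s,d}\big(|\alpha_{sd}|-\alpha_{sd}u_i(s)\big)\big(F_j(d+J)-F_i(d+J)\big).$$

Average this expression with the one obtained by exchanging $i$ and $j$. The terms containing $|\alpha_{sd}|$ cancel, leaving

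$$\sum_{i,j}\frac{\rho_{ij}p_{ij}}{4J\|\alpha\|}\,\mathcal W_\alpha(u_i-u_j)=\beta\sum_{i,j}w_i\pi_j\,\mathcal W_\alpha(u_i-u_j).$$

Apply Theorem 1 to each difference $u_i-u_j$ on the core. ∎

**Lemma 4. (One step)** *Let $\mathcal B_e$ be the Bregman divergence of $\psi_{b_e}$. If $h_i|\eta_i|\le v_i/9$ for all $i$, then for all $x'\in\mathcal X$,*

$$\langle x'-x_e,\eta\rangle-\mathcal B_e(x',x_e)\le\frac98\sum_ih_i\eta_i^2.$$

*Proof.* Work in one coordinate, with displacement $\Delta$. For $|\Delta|\le v_i/2$, the second derivative of the regularizer is at least $4/(9h_i)$. On this interval, the coordinate's contribution is at most

$$\Delta\eta_i-\frac{2\Delta^2}{9h_i}\le\frac98h_i\eta_i^2.$$

The contribution is zero at $\Delta=0$ and nonpositive at both endpoints. By concavity, it is nonpositive outside the interval. ∎

We now prove Theorem 2. Since $DJ\le C\min\{W,M\}$, we have $M^2J\Lambda^2\le CH$. If $R<J^2\Lambda$, the trivial bound $\mathrm{Reg}\le KR$ suffices. So assume $R\ge J^2\Lambda$, which gives $E\Lambda\le4R$.

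Adding a multiple of $\mathbf 1$ to an estimate does not change (2). We may therefore analyze $\hat G_e=2Y'$ in survey epochs.

*Step 1: Reduction to frames.* Let $S^*$ be an optimal set, and put

$$x^*=(1-1/R)\mathbf 1_{S^*}+\frac{K}{MR}\mathbf 1.$$

Let $x^t$ be the vector in force in frame $t$. Let $P_e$ be the reward change from redirection in epoch $e$, which is zero in a survey epoch. Virtual rounds contribute at most $KJ$, so

$$\mathrm{Reg}\le\mathbb E\sum_t\langle x^*-x^t,g_t\rangle-\mathbb E\sum_eP_e+K+KJ. \tag{9}$$

*Step 2: Epoch boundaries.* Write $\Delta_e=x_{e+1}-x_e$. In zone $e$, the sum $\sum_t(1-\omega_t)\langle x^*-x^t,g_t\rangle$ equals

$$\sum_{t\in\text{zone }e}(1-\omega_t)\langle x^*-x_e,g_t\rangle+\langle\Delta_e,\theta_e\rangle.$$

Here $\theta_e$ is minus the sum of $(1-\omega_t)g_t$ over the frames of the zone after epoch $e$ ends. Thus $\|\theta_e\|_\infty\le3DJ\le3\sqrt\Lambda$.

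The first term has mean zero because $x_e$ is independent of $\sigma_e$. The first $D$ frames of epoch 1 cost at most $KDJ$. By Lemma 2,

$$\mathbb E\sum_t\langle x^*-x^t,g_t\rangle\le\mathbb E\sum_e\big(\langle x^*-x_e,\hat G_e\rangle+\langle\Delta_e,\theta_e\rangle\big)+KDJ. \tag{10}$$

*Step 3: The regularized leader.* Let $\delta_e=b_{e+1}-b_e\ge0$. Optimality of $x_e$ and concavity of $\Phi$ give

$$\Psi_{e+1}(x_{e+1})\ge\Psi_e(x_e)+\mathcal B_e(x_{e+1},x_e)-\langle x_{e+1},\hat G_e\rangle-\delta_e\Phi(x_e)-\delta_e\langle\nabla\Phi(x_e),\Delta_e\rangle.$$

Sum over $e$ and use $\Psi_{E+1}(x_{E+1})\le\Psi_{E+1}(x^*)$. With $\eta_e=\hat G_e+\theta_e+\delta_e\nabla\Phi(x_e)$, the sum on the right of (10) is at most

$$\psi_{b_{E+1}}(x^*)-\psi_{b_1}(x_1)+\sum_e\delta_e\Phi(x_e)+\sum_e\big(\langle\Delta_e,\eta_e\rangle-\mathcal B_e(x_{e+1},x_e)\big). \tag{11}$$

The first two terms together are at most

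$$2AM\ln(MR)+aK\ln(M/K)+b_1\sqrt{KM}. \tag{12}$$

*Step 4: Cancellation.* The increment $\delta_e$ is nonzero only in rough epochs. There $k=1$ and $\delta_e\le J\Lambda/\sqrt R\le\sqrt\Lambda$. Also $|\partial_i\Phi|\le v_i^{-1/2}$. Hence $|\eta_{e,i}|\le C\Lambda/v_i$, and by (3), Lemma 4 applies when $C_0$ is large.

We bound the three parts of $\eta_e$ separately.

- Lemma 2 bounds the contribution of $\hat G_e$. By (1), $Q(G_e)\le2Q(Z_e)+C\Omega\Lambda$.
- The vector $\theta_e$ contributes $\sum_ih_i\theta_{e,i}^2\le9\Omega\Lambda$.
- In a rough epoch, the last part contributes at most $\Lambda\sum_ih_i/v_i\le4\Lambda\sqrt{3M}/b_e$.

The conditional expectation of the $e$-th term of the last sum in (11) is therefore at most

$$C_1Q(Z_e)+C\Omega\Lambda+\mathbf 1\{\text{rough}\}\,CJ\Lambda\sqrt M/b_e.$$

The absolute constant $C_1$ does not depend on $\beta$ or $C_0$. Fix $\beta=2C_1$. Since $\|\alpha\|\le C\Lambda^2$, we can then fix $C_0$ so that Lemma 3 also applies.

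A wager epoch has probability $1/2$, so the conditional expectation of $P_e$ is at least $C_1Q(Z_e)-C\Omega\Lambda$. The terms $Q(Z_e)$ cancel in (9).

*Step 5: Summation.* By (4), the remaining terms $C\Omega\Lambda$ sum to at most

$$CR\Big(\frac Ka+\frac{\sqrt{KM}}{kb_1}\Big).$$

With our choices of $a$ and $b_1$, this quantity and (12) are both at most

$$C\Big(K\sqrt{R\ln(M/K)}+\sqrt{KMR/k}+H\ln(MR)\Big).$$

In a rough epoch, $\Phi(x_e)\le\sqrt{3M}$. Also $b_{e+1}\le2b_e$, so $J\Lambda/b_e\le3\delta_e$. All terms specific to rough epochs thus sum to at most

$$C\sqrt M\,b_{E+1}\le C\sqrt{MJR}\le C\sqrt{KMR}.$$

They occur only when $k=1$, so the preceding bound absorbs them. Finally, $k\ge\min\{W/(4J),M/K\}$ gives

$$\sqrt{KMR/k}\le2\sqrt{KMRJ/W}+K\sqrt R.$$

The terms $K$, $KJ$ and $KDJ$ are at most $CH$. ∎

### C. Proof of Theorem 3

We use random instances with $N\ge M$ Bernoulli trials per PoI, independent given their means.

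- For (a), there is one trial per round, $N=R$, and a success is worth $1$. A visit reveals at most $W'=W$ trials.
- For (b), there is one trial in the first round of each frame, $N=R/J$, and a success is worth $J$. A visit reveals at most $W'=2W/J$ trials.

We measure reward in successes. Let $T_m$ count the trials collected from PoI $m$, and let $n_m$ count its visits. In both cases,

$$T_m\le N,\qquad \sum_mT_m\le KN,\qquad \sum_mn_m\le M_0R.$$

Collected trials postdate the previous visit to that PoI, so they are unseen when the visit is chosen. If PoI $m$ has mean $\mu_m$, the expected reward is thus $\mathbb E\sum_m\mu_mT_m$.

*First term.* Let every mean be $1/2$. The scheduler earns at most $KN/2$ in expectation.

Form $K$ disjoint groups of $2^\ell$ PoIs, where $\ell=\lfloor\log_2(M/K)\rfloor\ge1$. Split the trials into $\ell$ periods, each of length at least $\lfloor N/\ell\rfloor$. In each group, run a knockout tournament whose $l$-th stage compares successes in period $l$.

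The periods are independent. By Khintchine's inequality, the winner exceeds the mean by at least $c\sqrt{N/\ell}$ in each period, in expectation. Using the $K$ winners as the benchmark gives expected regret at least $cK\sqrt{N\ln(M/K)}$.

*Second term.* Put

$$\varepsilon=\frac1{10}\sqrt{\frac{M}{M_0RW'}}\le\frac1{10},\qquad \varrho=\frac{K}{8M}\le\frac1{16}.$$

Independently make each PoI *good*, with mean $1/2+\varepsilon$, with probability $\varrho$. The others have mean $1/2$. Let $\mathbb E_m^1$ and $\mathbb E_m^0$ condition on PoI $m$ being good and not good, respectively. Then

$$\sum_m\mathbb E_m^0T_m\le\frac{16}{15}KN\le\frac8{15}MN,\qquad \sum_m\mathbb E_m^0n_m\le\frac{16}{15}M_0R.$$

Each newly observed trial of PoI $m$ contributes at most $4\varepsilon^2$ to the relative entropy from the law under $\mathbb E_m^0$ to the law under $\mathbb E_m^1$. The chain rule and Pinsker's inequality give

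$$\mathbb E_m^1T_m\le\mathbb E_m^0T_m+N\sqrt{2\varepsilon^2W'\,\mathbb E_m^0n_m}.$$

Summing and applying Cauchy–Schwarz yields $\sum_m\mathbb E_m^1T_m\le0.68\,MN$. The scheduler therefore earns at most $KN/2+0.68\,\varepsilon\varrho MN$.

By Markov's inequality, a given PoI is good, with fewer than $K$ other good PoIs, with probability at least $7\varrho/8$. The benchmark thus earns at least $KN/2+\frac78\varepsilon\varrho MN$. The expected regret is at least $c\,\varepsilon KN$.

In each construction, some fixed instance has regret at least the average. Take the larger of the two bounds, substitute $N$ and $W'$, and multiply by the value of a success. This gives $c\,\mathcal R$ in (a) and $c\sqrt J\,\mathcal R$ in (b). ∎
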